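# The critical curvature of connected h-hop independently submodular maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize a nonnegative $h$-hop independent submodular function over connected sets of at most $K$ nodes. Existing guarantees assume curvature $\alpha\le1$, that is, monotonicity. We ask how far $\alpha$ may exceed one before every constant approximation ratio is lost. Suppose that the backbones of the graph can be colored with $\chi$ colors so that equal colors are at least $h$ hops apart. If $\alpha\ge1$ and $\theta=1-(\alpha-1)(\chi-1)>0$, a deterministic algorithm achieves ratio $\theta/(32\alpha h)$. For $h=2$ and $\theta<0$, polynomially many value queries give no constant ratio. For $h=2$ the critical curvature is exactly $2$ on trees, $4/3$ on planar graphs, and $1+1/t$ on graphs of treewidth at most $t$. For each fixed $h\ge3$ it is $1$ on trees, but exceeds $1$ on unit disk graphs. Finally, for $h=2$, $\chi$-colorable graphs, no size limit and rational $1<\alpha<\chi/(\chi-1)$, the best polynomial-time ratio is exactly $\theta$ unless P = NP.

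**Keywords:** Submodular maximization; Connectivity; Curvature; Approximation algorithms

## 1. Introduction

When sensors or aerial base stations are deployed, a limited number of devices must serve many users and also form a connected network. The service has diminishing returns, and devices that are many hops apart do not affect each other. Xu et al. [1] modeled these two properties by $h$-hop independent submodular functions. Lv, Wu, Xu and Yang [2] added the curvature $\alpha\le1$ of the function and gave the ratio $\frac{1-e^{-\alpha}}{(2h+3)\alpha}$.

The condition $\alpha\le1$ says that an extra device never does harm. Under interference this fails: a relay that is needed for connectivity may reduce the service of its neighbors. Curvature still describes this situation. A value $\alpha>1$ means that a device destroys at most $\alpha-1$ times the value it would deliver alone.

The expression in [2] remains positive for every $\alpha>1$. Moreover, without the connectivity constraint, every nonnegative submodular function admits a constant ratio [3]. This suggests the following question.

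> How much curvature can connected $h$-hop independently submodular maximization tolerate?

For a class of graphs and a fixed $h$, define the *critical curvature* as the supremum of those $\alpha$ for which a polynomial-time algorithm with value queries achieves a positive constant ratio. We determine it for several standard classes. For $h=2$ it is governed by their chromatic number. On planar graphs, the bound that follows from the Four Color Theorem is tight.

### 1.1. Main contributions

Let $\alpha\ge1$ and $\chi\ge2$, and put $\theta=1-(\alpha-1)(\chi-1)$.

- We give a deterministic algorithm with ratio $\theta/(32\alpha h)$ when $\theta>0$ and the backbone chromatic number of Section 3.1 is at most $\chi$ (Theorem 5). It applies to unit disk graphs when $\alpha\le1+1/(214h^2)$, although their chromatic number is unbounded.
- For $h=2$ and $\theta<0$, polynomially many value queries give no constant ratio, even if every block of the graph is a clique on at most $\chi$ nodes. For $h\ge3$, the same holds on trees for every $\alpha>1$ (Theorem 10). These bounds need no complexity assumption.
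- For $h=2$, $\chi$-colorable graphs and rational $\alpha$ with $0<\theta<1$, it is NP-hard to achieve any constant ratio above $\theta$. Without a size limit, $\theta$ is attained (Theorem 12).

The resulting critical curvatures are as follows.

| Graph class | $h=2$ | fixed $h\ge3$ |
|---|---|---|
| Trees | $2$ | $1$ |
| Planar graphs | $4/3$ | $1$ |
| Treewidth at most $t$, for $t\ge1$ | $1+1/t$ | $1$ |
| $\chi$-colorable graphs | $\chi/(\chi-1)$ | $1$ |
| Unit disk graphs | greater than $1$ | greater than $1$ |

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 contains the algorithm and Section 5 the lower bounds. Section 6 lists what remains open.

## 2. Related works

Kuo, Lin and Tsai [4] obtained ratio $\Omega(1/\sqrt K)$ for monotone submodular functions under a connectivity constraint. Cervenjak et al. [5] gave guarantees that depend on the radius of the solution. For budgeted connected domination, Khuller, Purohit and Sarpatwar [6] obtained a constant ratio by assigning greedy profits and then solving a quota Steiner tree problem. This approach gives $\frac{1-1/e}{2h+3}$ for monotone $h$-hop independent functions [1]. The ratio was refined by curvature in [2] and improved to $\frac{1-1/e}{2h+2}$ by Wang et al. [7]. All these results assume monotonicity, and we do not improve them in that range.

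Curvature was introduced by Conforti and Cornuéjols [8]. Friedrich et al. [9] and Chen and Kuhnle [10] use versions of it for non-monotone functions, without connectivity. Mualem and Feldman [11] study the related monotonicity ratio, which our Lemma 2 bounds in terms of curvature and chromatic number.

Hajiaghayi et al. [12] studied non-monotone connected maximization for cut functions, with no size limit. Gandhi et al. [13] gave ratio $\Omega(1/\log n)$ for weighted cuts. We know of no earlier guarantee for general $h$-hop independent functions with $\alpha>1$.

Several ideas below are borrowed. The algorithm combines the profit method of [6] with the two simultaneous greedy sets of Han et al. [14]. The query bound hides a small set, as Nemhauser and Wolsey do [15], inside a recursive tree with geometric lengths, as in Halperin and Krauthgamer [16]. The NP-hardness proof uses a biased long code in the style of [17]. It also uses the link between independent sets and removable nodes, which appears for weighted leaf trees in [18].

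## 3. Problem formulation

### 3.1. System model

Let $G=(V,E)$ be a connected graph with $n$ nodes, and let $K\ge1$ be an integer. A submodular function $f:2^V\to\mathbb Z^{\ge0}$ with $f(\emptyset)=0$ is given by a value oracle. Our constructions use rational values, which are scaled to integers. Write
$$f(A\mid B)=f(A\cup B)-f(B),\qquad w(S)=\sum_{v\in S}f(\{v\}).$$
Submodularity gives $f(S)\le w(S)$.

The function is *$h$-hop independent* if $f(A\cup B)=f(A)+f(B)$ whenever $A$ and $B$ are at distance at least $h$ in $G$. It has *curvature at most $\alpha$* if
$$f(v\mid V-v)\ge(1-\alpha)f(\{v\})\quad\text{for all }v\in V.$$
Throughout, $\alpha\ge1$ and $\beta=\alpha-1$. By submodularity,
$$f(A\cup B)\ge f(A)-\beta\,w(B\setminus A).\tag{1}$$

A set $S$ is *feasible* if $G[S]$ is connected and $|S|\le K$. Let $O$ be a feasible set of maximum value, and let $\mathrm{OPT}=f(O)$.

A set is *$(h,\chi)$-colorable* if it splits into $\chi$ classes such that distinct nodes of a class are at distance at least $h$ in $G$. A *backbone* is a connected set $R$ in which no two non-cut nodes of $G[R]$ are adjacent. The *backbone chromatic number* $\chi_h(G)$ is the least $\chi$ for which every backbone is $(h,\chi)$-colorable. In particular, $\chi_2(G)$ is at most the ordinary chromatic number.

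For $\chi\ge2$ we put
$$\theta=1-\beta(\chi-1),\qquad\text{so that}\qquad\theta+\beta\chi=\alpha.\tag{2}$$
Thus $\theta>0$ exactly when $\alpha<\chi/(\chi-1)$.

### 3.2. Quota Steiner tree (QST) problem

Given profits $p:V\to\mathbb Z^{\ge0}$ and a quota $q\le p(V)$, the QST problem with unit costs asks for a subtree of profit at least $q$ with the fewest edges. By [19,20], a polynomial-time algorithm finds a subtree of profit at least $q$ with at most twice the minimum number of edges.

### 3.3. Application scenarios of curvature above one

Suppose that a user who hears $k$ stations receives rate
$$\varphi(0)=0,\qquad\varphi(k)=1-\beta(k-1)\quad(k\ge1).\tag{3}$$
Assume that these rates stay nonnegative and that the stations audible to any one user are pairwise fewer than $h$ hops apart. The total rate is then submodular and $h$-hop independent, with curvature at most $1+\beta$. Another example is the cut function of $G$, for which $h=2$ and $\alpha=2$.

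Communication networks are often unit disk graphs, in which points of the plane are adjacent when their distance is at most one. These graphs may have large cliques, but their backbones are sparse.

**Lemma 1.** *Every unit disk graph satisfies $\chi_h(G)\le107h^2$.*

**Proof.** Let $R$ be a backbone, and tile the plane with squares of diameter one. The nodes of $R$ in one square form a clique $Q$, so at most one of them is a non-cut node.

For each cut node $v\in Q$, choose a neighbor $v'$ in a component of $G[R]-v$ that avoids $Q-v$. If $u\in Q$ is another cut node, then $v'$ and $u'$ lie in different components of $G[R]-u$. So the chosen neighbors are distinct and pairwise nonadjacent. The disks of radius $1/2$ around them are disjoint and lie within distance $2$ of the center of the square. There are at most $16$ such disks, so $|Q|\le17$.

The nodes within $h-1$ hops of a given node lie in squares contained in a disk of radius $h$. There are at most $2\pi h^2$ such squares. Greedy coloring of $R$ therefore uses at most $34\pi h^2<107h^2$ colors. ∎

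## 4. Approximation algorithm

### 4.1. Basic idea

We first find a feasible set $S$ that contains a valuable subset $X$. This step does not use curvature. The nodes of $S\setminus X$ may destroy the value of $X$, so we keep only a backbone $R$ as relays. By (1), the damage is at most $\beta w(R)$. If this quantity is large, the coloring of $R$ shows that $R$ is itself a good solution.

### 4.2. Approximation algorithm

**Algorithm 1: Profit assignment with threshold $\lambda>0$**

1. Set $D_1=D_2=\emptyset$ and $p_1=p_2=0$.
2. For each node $v$ in turn, choose $i\in\{1,2\}$ maximizing $f(v\mid D_i)$. If $f(v\mid D_i)\ge\lambda$, set $p_i(v)=f(v\mid D_i)$ and add $v$ to $D_i$.
3. Return $(D_1,p_1)$ and $(D_2,p_2)$.

Let $w_{\max}=\max_v f(\{v\})$. We assume $w_{\max}>0$, since otherwise $f=0$.

**Algorithm 2: Connected maximization with curvature above one**

For $j=0,\dots,\lceil\log_2K\rceil$, run Algorithm 1 with $\lambda=2^jw_{\max}/(8K)$. Then do the following for $i=1,2$.

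1. Call a quota *successful* if the QST algorithm with profits $p_i$ returns at most $K$ nodes. Treat $0$ as successful, with a single node as its tree, and treat $p_i(V)+1$ as unsuccessful. By bisection, find a successful $q$ such that $q+1$ is unsuccessful.
2. Let $S$ be the node set of the tree for $q$, and let $X=S\cap D_i$.
3. Choose a maximal independent set $I$ of $G[S]$ and set $R=S$. While some node of $R\setminus I$ is not a cut node of $G[R]$, delete it from $R$.
4. Record $R$ and $R\cup X$.

Return the recorded set of largest value.

The algorithm needs neither a coloring nor the values of $h$, $\alpha$ and $\chi$.

### 4.3. Algorithm analysis

**Lemma 2.** *If $S$ is $(h,\chi)$-colorable and $\theta\ge0$, then*
$$f(S)\ge\theta\max_{T\subseteq S}f(T)\ge\frac\theta\chi\,w(S).$$

**Proof.** Let $T\subseteq S$ attain the maximum $M$. By $h$-hop independence, each color class $I$ has $w(I)=f(I)\le M$. Hence $w(S)\le\chi M$. Since $w(T)\ge M$, we obtain $w(S\setminus T)\le(\chi-1)M$. Now (1) gives $f(S)\ge M-\beta(\chi-1)M=\theta M$. ∎

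**Lemma 3.** *Suppose that $\mathrm{OPT}/8\le\lambda K\le\mathrm{OPT}/4$. For some $i$, there is a connected set of at most $hK$ nodes with $p_i$-profit at least $\mathrm{OPT}/8$.*

**Proof.** Call two nodes *close* if their distance is at most $h-1$. Build $C_i\subseteq D_i$ by repeatedly adding a node of $D_i$ that is close to a node of $O$ or to a node already added. In particular, $O\cap D_i\subseteq C_i$.

The first $\min\{K,|C_i|\}$ added nodes can be joined to $O$ at a cost of at most $h-1$ new nodes each. The resulting connected set has at most $hK$ nodes. If $|C_i|\ge K$, its profit is at least $\lambda K\ge\mathrm{OPT}/8$. So assume $|C_1|,|C_2|<K$. It suffices to show that $p_i(C_i)\ge\mathrm{OPT}/8$ for some $i$.

The set $D_i\setminus C_i$ is at distance at least $h$ from $O\cup C_i$. It therefore does not affect marginal values within $O\cup C_i$, and
$$f(C_i)=p_i(C_i),\qquad f(O\mid C_i)=f(O\mid D_i).$$

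Let $o\in O\setminus D_i$. By submodularity, $f(o\mid D_i)$ is at most the corresponding marginal at the time $o$ was processed. That marginal is at most $p_{3-i}(o)$ if $o\in D_{3-i}$, and is below $\lambda$ otherwise. Summing over $o$ gives
$$f(O\cup C_i)\le p_1(C_1)+p_2(C_2)+\lambda K\qquad(i=1,2).$$

Since $C_1$ and $C_2$ are disjoint, submodularity and nonnegativity give $f(O\cup C_1)+f(O\cup C_2)\ge f(O)$. Hence
$$p_1(C_1)+p_2(C_2)\ge\mathrm{OPT}/2-\lambda K\ge\mathrm{OPT}/4.\qquad∎$$

**Lemma 4.** *In some iteration of Algorithm 2, $f(X)\ge\mathrm{OPT}/(32h)$.*

**Proof.** Since $w_{\max}\le\mathrm{OPT}\le Kw_{\max}$, one of the thresholds satisfies the hypothesis of Lemma 3. Take a spanning tree of the set provided by that lemma. A walk around this tree lists its nodes in a sequence of length at most $2hK$.

Cut the sequence into at most $4h$ segments of length at most $\lceil K/2\rceil$. Some segment spans a tree with at most $\lceil K/2\rceil-1$ edges and profit $q^*\ge\mathrm{OPT}/(32h)$. For every quota up to $q^*$, the QST algorithm returns at most $K-1$ edges. So the bisection ends with $q\ge q^*$.

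Finally, add the nodes of $X$ in the order in which they entered $D_i$. Submodularity gives $f(X)\ge p_i(X)=p_i(S)\ge q^*$. ∎

**Theorem 5.** *Let $f$ be nonnegative, submodular and $h$-hop independent, with curvature at most $\alpha$. If $\chi_h(G)\le\chi$ and $1\le\alpha<\chi/(\chi-1)$, then Algorithm 2 finds in polynomial time a feasible set of value at least*
$$\frac{1-(\alpha-1)(\chi-1)}{32\,\alpha h}\,\mathrm{OPT}.$$

**Proof.** The algorithm makes polynomially many oracle and QST calls. Consider the iteration given by Lemma 4.

The set $R$ is connected and its non-cut nodes lie in $I$, so it is a backbone. It contains $I$, which dominates $S$. Thus $R$ and $R\cup X$ are connected subsets of $S$, and both are feasible. By (1) and Lemma 2,
$$\theta f(R\cup X)+\beta\chi f(R)\ge\theta\bigl(f(X)-\beta w(R)\bigr)+\beta\theta\,w(R)=\theta f(X).$$
By (2), the coefficients on the left sum to $\alpha$. So one of the two sets has value at least $\theta f(X)/\alpha$. ∎

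By Lemma 1, the ratio is at least $1/(65h)$ on unit disk graphs when $\alpha\le1+1/(214h^2)$.

**Remark.** The constant improves when all of $V$ is $(h,\chi)$-colorable and $\theta>0$. The function $g=f+\beta w$ is monotone, submodular and $h$-hop independent. Lemma 2 gives $\alpha f\le g\le\alpha f/\theta$. So any ratio $\rho$ for the monotone problem, applied to $g$, yields ratio $\theta\rho$ for $f$.

## 5. Lower bounds

In this section $m=\chi-1$.

### 5.1. Above the critical curvature

Let $\alpha>\chi/(\chi-1)$. By decreasing $\alpha$, we may assume that $\beta$ is rational and $1/m<\beta<2$.

We start from a hard monotone function on a tree and make it 2-hop independent by evaluating it on each component separately. This creates negative marginals. We compensate for them with large singleton values, which a node loses as soon as its parent is chosen. The inequality $m\beta>1$ makes these values negligible on connected sets.

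**The hidden function.** Fix an integer $H\ge1$ and a positive multiple $s$ of $4H$, and put $\eta=1/(2H)$. The integer $d\ge s$ will tend to infinity. Constants in $O(\cdot)$ may depend on $H,s,m,\beta$.

Take a complete $d$-ary tree with its leaves at level $0$ and its root at level $H$. Index the children of each internal node by $[d]$. Replace the edge above each level-$j$ node by a path with $s^j$ edges, and call the resulting tree $T$. The subdividing nodes have no level. The tree $T$ has $O(d^H)$ nodes, and its depth does not depend on $d$.

Write $x_+=\max\{x,0\}$. For $0\le a\le1$ and $b\ge0$, define
$$\Phi(t)=\bigl((1-t/2)_+\bigr)^2,\qquad\Psi(a,b)=1-\Phi\bigl(\min\{a,\eta\}+b\bigr)\bigl(1-(a-\eta)_+\bigr).$$

Let $J\subseteq[d]$ be empty or have size $s$. Given $S\subseteq V(T)$, assign value $1$ to the leaves in $S$ and value $0$ to the other leaves. An internal node of the $d$-ary tree whose children have values $y_1,\dots,y_d$ receives the value
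$$\Psi\Bigl(\frac1s\sum_{i\in J}y_i,\ \frac1s\sum_{i\notin J}y_i\Bigr).$$
Let $g_J(S)\in[0,1]$ be the value of the root. Note that $g_J(\emptyset)=0$.

**Lemma 6.** *The function $g_J$ is monotone and submodular. If $|J|=s$, some subtree that contains the root and has $Hs^H$ edges has value at least $1/2$.*

**Proof.** The function $\Psi$ is continuous, and its one-sided partial derivatives are
$$\partial_a\Psi=\begin{cases}\sqrt{\Phi(a+b)}&a<\eta,\\ \Phi(\eta+b)&a\ge\eta,\end{cases}\qquad\partial_b\Psi=\sqrt{\Phi(\min\{a,\eta\}+b)}\,\bigl(1-(a-\eta)_+\bigr).$$
Since $0\le\Phi\le1$, both are nonnegative and nonincreasing in each variable.

We use induction on the level. Adding a leaf increases the value of just one child. When $S$ grows, this increase does not grow, and the arguments $a,b$ do not decrease. So the increase at the parent is nonnegative and does not grow. This proves monotonicity and submodularity.

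The subtree that follows only children indexed by $J$ has $\sum_{j<H}s^{H-j}s^j=Hs^H$ edges. Since $\Psi(a,0)\ge a-\eta$, its value is at least $1-H\eta=1/2$. ∎

**Lemma 7.** *Let $\hat g_J(S)$ be the sum of $g_J(C)$ over the components $C$ of $T[S]$. Then $\hat g_J$ is nonnegative, submodular and 2-hop independent on $T$. All its marginals are at least $-(d+1)$.*

**Proof.** Nonnegativity and 2-hop independence are immediate. Let $v\notin S$. For the $i$-th neighbor of $v$, let $C_i$ be the component of $T[S]$ containing it, or $\emptyset$ if there is none. Then
$$\hat g_J(v\mid S)=g_J\Bigl(\{v\}\cup\bigcup_iC_i\Bigr)-\sum_ig_J(C_i)\ge-(d+1).$$

Because $T$ is a tree, the sets $C_i$ lie in different components of $T-v$. Enlarging $S$ without adding $v$ enlarges them without merging them. Adding an element $x$ to $C_i$ changes the displayed difference by
$$g_J\Bigl(x\Bigm|\{v\}\cup\bigcup_lC_l\Bigr)-g_J(x\mid C_i)\le0.$$
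Hence $\hat g_J$ is submodular. ∎

**The instance.** Define numbers $M_v$ on all nodes of $T$, from the leaves upward, by
$$\beta M_v=d+1+\sum_{u\text{ child of }v\text{ in }T}M_u.\tag{4}$$
Let $W=\max_vM_v$. Since $T$ has bounded depth, $1\le W=O(d^{H+1})$. Let $k\ge1$ be least with $(m\beta)^k\ge HW$, and put $L=(2m)^k$.

Take a complete $2m$-ary tree of depth $k$, called the *upper tree*. Split the children of each internal node into two *groups* of size $m$, and make each group a clique. Identify each of the $L$ leaves with the root of its own copy of $T$. This is the graph $G$. Its blocks are cliques on at most $\chi$ nodes.

A group $\Gamma$ at depth $i$ of the upper tree gets weight $M_\Gamma=W(2/\beta)^{k-i}$. Each non-root node $v$ of a copy of $T$ forms a group by itself, with weight $M_v$. The root $r$ of the upper tree gets weight $M^*=W(2/\beta)^k$. Every weight is at most $M^*$, and
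$$1\le M^*=\frac{WL}{(m\beta)^k}\le\frac LH.\tag{5}$$

Write $\pi(\Gamma)$ for the common parent of a group, and use brackets for indicators. Set $K=2LHs^H$ and
$$f_J(S)=\sum_{\text{copies }T'}\hat g_J(S\cap T')+M^*[r\in S]+\sum_\Gamma M_\Gamma\,[S\cap\Gamma\ne\emptyset,\ \pi(\Gamma)\notin S].$$

Neither $G$ nor $K$ depends on $J$. Also $L=O\bigl(W^{\log(2m)/\log(m\beta)}\bigr)$. Therefore
$$n=O(d^\gamma),\quad\text{where }\gamma\text{ depends on }H,m,\beta\text{ but not on }s.\tag{6}$$

**Lemma 8.** *Each $f_J$ is nonnegative, submodular and 2-hop independent, with curvature at most $\alpha$. If $|J|=s$, its optimum is at least $L/2$. The optimum of $f_\emptyset$ is at most $9L/H$.*

**Proof.** *Structure.* Consider the term of a group $\Gamma$. The marginal of the parent is $-M_\Gamma[S\cap\Gamma\ne\emptyset]$. The marginal of a member is $M_\Gamma[S\cap\Gamma=\emptyset,\ \pi(\Gamma)\notin S]$. Both are nonincreasing in $S$, so the term is submodular. It vanishes on $\emptyset$ and depends only on the clique $\Gamma\cup\{\pi(\Gamma)\}$, so it is 2-hop independent. The root term is linear, and Lemma 7 covers the remaining terms.

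*Curvature.* Fix a node $v$, and let $M$ be the weight of its group, or $M^*$ if $v=r$. Then $f_J(\{v\})\ge M$. The term of that weight contributes a nonnegative amount to $f_J(v\mid V-v)$.

If $v$ is an internal node of the upper tree, its two child groups contribute $-2(\beta M/2)=-\beta M$. If $v$ lies in a copy of $T$, then by Lemma 7 and (4) the other terms contribute at least $-\beta M_v\ge-\beta M$. In both cases $f_J(v\mid V-v)\ge-\beta f_J(\{v\})$.

*The optimum for $|J|=s$.* Take the upper tree together with the subtree of Lemma 6 in every copy. This set has at most $2L+LHs^H\le K$ nodes and value at least $L/2$.

*The optimum for $J=\emptyset$.* Let $S$ be feasible. If $S$ meets $\Gamma$ and avoids $\pi(\Gamma)$, then $S$ lies among the members of $\Gamma$ and their descendants. So at most one root or group term is nonzero, and by (5) it is at most $L/H$.

If $S$ lies in a single copy, the sum over copies is at most $1\le L/H$. Otherwise, every nonempty $S\cap T'$ is a subtree containing the root of $T'$. We may assume that $S$ contains a level-$0$ node, since otherwise that sum is zero.

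Over all copies, let $c_j$ be $s^j$ times the number of level-$j$ nodes in $S$. Let $Y_j$ be $s^j$ times the sum of their values. Nodes outside $S$ have value zero. We have $Y_0=c_0$ and $\sum_{j<H}c_j\le K$.

For $J=\emptyset$, a node whose children have total value $st$ receives $1-\Phi(t)\le t/(1+t/4)$. This upper bound is concave. The average of $t$ over the level-$j$ nodes of $S$ is $Y_{j-1}/c_j$. Jensen's inequality therefore gives
$$\frac1{Y_j}\ge\frac1{Y_{j-1}}+\frac1{4c_j},\qquad\text{and hence}\qquad\frac1{Y_H}\ge\sum_{j<H}\frac1{4c_j}\ge\frac{H^2}{4K}.$$
The sum over copies equals $Y_H/s^H\le8L/H$. Adding $L/H$ completes the proof. ∎

**Lemma 9.** *Fix $S\subseteq V$, and let $J$ be a uniformly random $s$-subset of $[d]$. Then*
$$\Pr[f_J(S)\ne f_\emptyset(S)]=O\bigl(n^2d^{-s/(4H)}\bigr).$$

**Proof.** Fix a component $C$ of some $S\cap T'$ and an internal node of the underlying $d$-ary tree. Let $y_1,\dots,y_d$ be the values of its children in the evaluation of $g_\emptyset(C)$. These values do not depend on $J$.

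If $\sum_iy_i\ge3s$, then $b\ge2$, and the rules for $J$ and for $\emptyset$ both return $1$. If $\sum_{i\in J}y_i\le\eta s$, both return $1-\Phi(\sum_iy_i/s)$.

Suppose that neither condition holds. Then fewer than $6s/\eta$ indices have $y_i>\eta/2$, and $J$ contains at least $u=\eta s/2=s/(4H)$ of them. This event has probability at most $\binom{6s/\eta}{u}(s/d)^u=O(d^{-u})$.

There are at most $n^2$ choices of component and node. If the event occurs for none of them, induction on the level gives $g_J(C)=g_\emptyset(C)$ for every $C$. ∎

**Theorem 10.** *In each of the following cases, no randomized algorithm with polynomially many value queries has a positive constant expected ratio for nonnegative $h$-hop independent submodular functions of curvature at most $\alpha$.*

1. *$h=2$, $\alpha>\chi/(\chi-1)$, and every block of $G$ is a clique on at most $\chi$ nodes.*
2. *$h\ge3$, $\alpha>1$, and $G$ is a tree.*

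**Proof.** Suppose that the algorithm makes at most $n^c$ queries. Fix $H$. By (6), we can choose $s$ with $s/(4H)>\gamma(c+2)$.

Fix the random bits and run the algorithm on $f_\emptyset$. By Lemma 9, with probability $1-o(1)$ as $d\to\infty$, a random $f_J$ agrees with $f_\emptyset$ on all queried sets and on the output. In that event the algorithm returns the same set on $f_J$. By Lemma 8, its ratio is then at most $18/H$.

Averaging over the random bits, some $J$ has expected ratio at most $18/H+o(1)$. Since $H$ is arbitrary, case 1 follows.

For case 2, choose $m>1/(\alpha-1)$ and delete the edges inside the groups. The graph becomes a tree. Each group term depends on nodes at pairwise distance at most two, so $f_J$ is $h$-hop independent for all $h\ge3$. The good solution of Lemma 8 remains feasible, and no new set becomes feasible. The same argument applies. ∎

The graphs in case 1 are $\chi$-colorable and have treewidth at most $\chi-1$. They are trees for $\chi=2$ and planar for $\chi=4$. Conversely, trees are 2-colorable, planar graphs are 4-colorable [21], and graphs of treewidth $t$ are $(t+1)$-colorable. At $\alpha=1$, Theorem 5 applies to every graph. Together with Lemma 1, Theorems 5 and 10 therefore prove the table in Section 1.1.

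### 5.2. Below the critical curvature

We now show that the factor $\theta$ in Theorem 5 is necessary for $h=2$. We use the hardness of Label Cover [22,23].

An instance is a bipartite graph with a map $\pi_{uv}:[\Lambda]\to[\Lambda]$ on each edge $uv$, where $u$ is on the left. A labeling $\ell$ satisfies $uv$ if $\pi_{uv}(\ell_u)=\ell_v$. For every $\sigma>0$ there is a constant $\Lambda$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\sigma$ fraction of the edges.

**Lemma 11.** *For each rational $0<\varepsilon<1/2$ there is $\kappa\in(0,1)$ with the following property. Given a finite set $A$, a probability measure $\mu$ on $A$, and a probability measure $\nu$ on a list of nonempty subsets of $A$, it is NP-hard to distinguish the following cases.*

- *Yes: some $U\subseteq A$ with $\mu(U)\ge1-\varepsilon$ contains no listed set.*
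- *No: every $U\subseteq A$ with $\mu(U)\ge\varepsilon$ satisfies $\nu\{C:C\subseteq U\}\ge\kappa$.*

**Proof.** Put $z=\varepsilon^{-1}\ln(2/\varepsilon)$, and take Label Cover with $\sigma=\varepsilon^2/(8z^2)$. The elements of $A$ are the pairs $(u,B)$, where $u$ is a left node and $B\subseteq[\Lambda]$. Under $\mu$, the node $u$ is the left end of a random edge, and $B$ contains each label independently with probability $\varepsilon$.

To define $\nu$, draw a random edge $uv$ and then a random neighbor $u'$ of $v$. Call a pair $(\mathcal B,\mathcal B')$ of nonempty families of label sets *blocking* if there are no labels $\ell\notin\bigcup\mathcal B$ and $\ell'\notin\bigcup\mathcal B'$ with $\pi_{uv}(\ell)=\pi_{u'v}(\ell')$. The number of blocking pairs is at least one and at most $N=2^{2^{\Lambda+1}}$. Choose one uniformly, and let
$$C=(\{u\}\times\mathcal B)\cup(\{u'\}\times\mathcal B').$$

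If a labeling $\ell$ satisfies all edges, then $U=\{(u,B):\ell_u\notin B\}$ has measure $1-\varepsilon$ and contains no such $C$.

Now suppose that every labeling satisfies at most a $\sigma$ fraction, and let $\mu(U)\ge\varepsilon$. Put $U_u=\{B:(u,B)\in U\}$ and $L_u=[\Lambda]\setminus\bigcup U_u$. Call $u$ *good* if $U_u$ has measure at least $\varepsilon/2$. A random $u$ is good with probability at least $\varepsilon/2$. By Jensen's inequality, $u$ and $u'$ are both good with probability at least $\varepsilon^2/4$. For a good $u$ we have $(1-\varepsilon)^{|L_u|}\ge\varepsilon/2$, so $|L_u|\le z$.

Let $\delta$ be the probability that both are good and $(U_u,U_{u'})$ is not blocking. Label each left node $u$ by a random element of $L_u$. Label each right node $v$ by choosing a random neighbor $u'$ and projecting a fresh random element of $L_{u'}$. Use any label when a list is empty. The expected satisfied fraction is at least $\delta/z^2$, so $\delta\le\varepsilon^2/8$.

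Thus $(U_u,U_{u'})$ is blocking with probability at least $\varepsilon^2/8$. In that case it is chosen with probability at least $1/N$, and then $C\subseteq U$. Take $\kappa=\varepsilon^2/(8N)$. ∎

**Theorem 12.** *Fix $\chi\ge2$ and a rational $\alpha$ with $1<\alpha<\chi/(\chi-1)$. Consider instances with $h=2$, a $\chi$-colorable graph, curvature at most $\alpha$, and $K=n$. The set $V$ achieves ratio $\theta$, and it is NP-hard to achieve any larger constant ratio.*

**Proof.** The first claim is Lemma 2 with $S=V$. For the second, take an instance from Lemma 11.

*Construction.* Let $G_0$ be a single root with $f_0=0$. The graph $G_t$ has a root $e$. For every $a\in A$ it has nodes $a^1,\dots,a^m$, which form a clique $Q_a$ together with $e$. For each listed set $C$ and each $i\in[m]$, it contains a copy $G^{C,i}$ of $G_{t-1}$, whose root is joined to $a^i$ for all $a\in C$. With $\varphi$ as in (3), define
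$$f_t(S)=\sum_{a\in A}\mu(a)\,\varphi(|S\cap Q_a|)+\sum_{C,i}\frac{\nu(C)}m\,f_{t-1}(S\cap G^{C,i}).$$

Giving color $0$ to all roots and color $i$ to all nodes $a^i$ is a proper $\chi$-coloring. The function $\varphi$ is concave, with $\varphi(1)=1$, last increment $-\beta$, and $\varphi(\chi)=\theta>0$. Hence $f_t$ is nonnegative and submodular, with curvature at most $\alpha$. Each term depends on a clique, so $f_t$ is 2-hop independent. We use $G_\tau$ for a large constant $\tau$, so the instance has polynomial size.

*Yes case.* Delete the nodes $a^i$ with $a\in U$ at every level of the recursion. Since no listed set lies in $U$, the remaining set is connected. Each level contributes at least $\mu(U)$. Thus $\mathrm{OPT}\ge(1-\varepsilon)\tau$.

*No case.* Let $F_t$ be the largest value of a connected set in $G_t$ that contains the root. For such a set $S$, put $U_i=\{a:a^i\notin S\}$. Since $\beta m=1-\theta$, the first sum in $f_t(S)$ is the average over $i$ of $\theta+(1-\theta)\mu(U_i)$.

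The set $S\cap G^{C,i}$ is either empty, or connected and contains the root of that copy. It is empty whenever $C\subseteq U_i$. Therefore
$$F_t\le\max_{U\subseteq A}\Bigl(\theta+(1-\theta)\mu(U)+\bigl(1-\nu\{C:C\subseteq U\}\bigr)F_{t-1}\Bigr).$$
Separating the cases $\mu(U)<\varepsilon$ and $\mu(U)\ge\varepsilon$ gives
$$F_t\le\max\{F_{t-1}+\theta+\varepsilon,\ \ 1+(1-\kappa)F_{t-1}\}.$$
By induction, $F_t\le(\theta+\varepsilon)t+1/\kappa$.

For an arbitrary connected set, consider the smallest recursive copy $G_t$ that contains it. All terms outside this copy vanish. If $t=0$, the value is zero. Otherwise the set meets each child copy in a connected set containing that child's root, or not at all, so its value is at most $1+F_{t-1}$. Hence
$$\mathrm{OPT}\le(\theta+\varepsilon)\tau+1/\kappa+1.$$

Choose $\varepsilon$ small and then $\tau$ large. The ratio between the bounds in the two cases is then arbitrarily close to $\theta$. ∎

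## 6. Conclusion

Connected $h$-hop independently submodular maximization can retain a constant ratio beyond monotonicity, up to a curvature that depends on the network. For $h=2$, this critical value is $\chi/(\chi-1)$ on trees, planar graphs and graphs of bounded treewidth, where $\chi$ is the largest chromatic number in the class. On general $\chi$-colorable graphs with $h=2$, the best ratio below the critical value is $\Theta(\theta)$ unless P = NP.

Two questions remain open. First, we do not decide whether a constant ratio exists at the critical value itself on trees ($\alpha=2$) or planar graphs ($\alpha=4/3$). Second, for unit disk graphs we prove only that the critical curvature is at least $1+\Omega(1/h^2)$, and its exact value is unknown.

## References

[1] W. Xu, H. Xie, C. Wang, W. Liang, X. Jia, Z. Xu, P. Zhou, W. Wu, X. Chen, An approximation algorithm for the h-hop independently submodular maximization problem and its applications, IEEE/ACM Trans. Netw. 31 (3) (2023).

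[2] Y. Lv, C. Wu, D. Xu, R. Yang, H-hop independently submodular maximization problem with curvature, High-Confidence Computing 4 (2024) 100208.

[3] N. Buchbinder, M. Feldman, J. Naor, R. Schwartz, Submodular maximization with cardinality constraints, SODA, 2014.

[4] T.-W. Kuo, K.C.-J. Lin, M.-J. Tsai, Maximizing submodular set function with connectivity constraint: Theory and application to networks, IEEE/ACM Trans. Netw. 23 (2) (2015) 533–546.

[5] P. Cervenjak, J. Gan, N. Kakimura, S.W. Umboh, A. Wirth, A radius-sensitive approximation algorithm for connected submodular maximization, arXiv:2605.30053, 2026.

[6] S. Khuller, M. Purohit, K.K. Sarpatwar, Analyzing the optimal neighborhood: Algorithms for budgeted and partial connected dominating set problems, SODA, 2014.

[7] Z. Wang, J. Li, H. Xue, W. Xu, W. Liang, Z. Xu, J. Peng, P. Zhou, X. Jia, S.K. Das, Approximation algorithm and applications for connected submodular function maximization problems, IEEE Trans. Netw. 33 (1) (2025).

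[8] M. Conforti, G. Cornuéjols, Submodular set functions, matroids and the greedy algorithm, Discrete Appl. Math. 7 (3) (1984) 251–274.

[9] T. Friedrich, A. Göbel, F. Neumann, F. Quinzan, R. Rothenberger, Greedy maximization of functions with bounded curvature under partition matroid constraints, arXiv:1811.05351, 2018.

[10] Y. Chen, A. Kuhnle, Curvature beyond positivity: Greedy guarantees for arbitrary submodular functions, arXiv:2605.07902, 2026.

[11] L. Mualem, M. Feldman, Using partial monotonicity in submodular maximization, NeurIPS, 2022.

[12] M.T. Hajiaghayi, G. Kortsarz, R. MacDavid, M. Purohit, K. Sarpatwar, Approximation algorithms for connected maximum cut and related problems, ESA, 2015.

[13] R. Gandhi, M.T. Hajiaghayi, G. Kortsarz, M. Purohit, K. Sarpatwar, On maximum leaf trees and connections to connected maximum cut problems, Inform. Process. Lett. 129 (2018) 31–34.

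[14] K. Han, Z. Cao, S. Cui, B. Wu, Deterministic approximation for submodular maximization over a matroid in nearly linear time, NeurIPS, 2020.

[15] G.L. Nemhauser, L.A. Wolsey, Best algorithms for approximating the maximum of a submodular set function, Math. Oper. Res. 3 (3) (1978) 177–188.

[16] E. Halperin, R. Krauthgamer, Polylogarithmic inapproximability, STOC, 2003.

[17] I. Dinur, V. Guruswami, S. Khot, O. Regev, A new multilayered PCP and the hardness of hypergraph vertex cover, SIAM J. Comput. 34 (5) (2005) 1129–1146.

[18] B.M.P. Jansen, Kernelization for maximum leaf spanning tree with positive vertex weights, J. Graph Algorithms Appl. 16 (4) (2012) 811–846.

[19] D.S. Johnson, M. Minkoff, S. Phillips, The prize collecting Steiner tree problem: Theory and practice, SODA, 2000.

[20] N. Garg, Saving an epsilon: A 2-approximation for the k-MST problem in graphs, STOC, 2005.

[21] N. Robertson, D. Sanders, P. Seymour, R. Thomas, The four-colour theorem, J. Combin. Theory Ser. B 70 (1997) 2–44.

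[22] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (3) (1998) 501–555.

[23] R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (3) (1998) 763–803.
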